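# Streaming Weak Submodularity with Confidence: The Price of One Early Element

Claude

*Autonomous unpublished manuscript*

## Abstract

Elenberg et al. [2017] showed that their algorithm STREAK maximizes a $\gamma$-weakly submodular function to within a constant factor in one pass, in expectation over a random stream order. The order is drawn only once, so repetition cannot boost this guarantee. What can be promised with probability $1-\delta$? For every fixed $\gamma\in(0,1)$, we prove that the best ratio attainable with sublinear memory, in the worst case over cardinality constraints, is
$$\Theta\Big(\sqrt{\ln(1/\delta)}\;\exp\big(-\sqrt{2\ln(1/\gamma)\ln(1/\delta)}\,\big)\Big).$$
Unmodified STREAK attains this ratio for all $\delta$ simultaneously. The loss is caused by a single element that arrives too early. We also show that moving one element of a random stream rules out a constant ratio in expectation, and we determine the ratio that remains up to a constant factor.

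## 1 Introduction

Let $f$ be a monotone set function on a ground set $\mathcal N$ of $N$ elements. We want a set of at most $k$ elements with large value, but we see each element only once and can store few of them. If $f$ is submodular, a deterministic algorithm obtains almost half of the optimum on every stream order [Badanidiyuru et al., 2014].

Many feature selection objectives are only *weakly* submodular, and for these the order matters. Elenberg et al. [2017] proved that no algorithm with $o(N)$ memory has a constant ratio on worst case orders, whereas STREAK has a constant expected ratio on a random order. Independent copies of an algorithm give no protection against an unlucky order, because all copies read the same stream. This raises the question of how likely the unlucky orders are, for STREAK and for the best possible algorithm.

The hard instance of Elenberg et al. suggests that they are exponentially rare. To lose a factor of $R$ on that instance, $\Omega(R)$ elements must arrive in a bad pattern. We show that the truth is a log-normal tail, and that one badly placed element is enough. Our contributions are the following.

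- An impossibility result: for every $\gamma<1$, any algorithm with $o(N)$ memory loses a factor of $R$ on some instance with probability at least
$$\exp\Big(-\frac{\ln^2R+2\ln R\,\ln\ln R}{2\ln(1/\gamma)}-O(\ln R)\Big).$$
- A matching bound for STREAK, up to the $O(\ln R)$ term. Thus STREAK is within a constant factor of the best ratio at every confidence level.
- Two applications. If an adversary places one element of an otherwise random stream, the optimal expected ratio is $\Theta\big(\sqrt{\ln k}\,e^{-\sqrt{2\ln(1/\gamma)\ln k}}\big)$. If a second pass is allowed, the ratio at confidence $1-\delta$ rises to $\Omega(\gamma/\ln(1/\delta))$.

STREAK achieves its bound without knowing $\gamma$ or $\delta$. Our analysis also improves its expected ratio from the original guarantee, which is at most $(1-\varepsilon)\gamma^3/32$, to $(1-\varepsilon)\gamma/20$.

## 2 Related Work

For monotone submodular functions, Norouzi-Fard et al. [2018] showed that a random order allows a ratio above $1/2$. Agrawal et al. [2019] and Liu et al. [2021] reached $1-1/e-\varepsilon$, and Buchbinder et al. [2026] treat more general constraints. We borrow from Agrawal et al. and Liu et al. the idea of conditioning only on the elements that the algorithm selected. Lemma A.1 below is a continuous time version of Lemma 2.2 of Liu et al. Random orders with adversarial elements were studied by Garg et al. [2020] and Bradac et al. [2020]. Their benchmarks exclude the adversarial elements, while ours is the true optimum.

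Das and Kempe [2011] proved that the offline greedy algorithm has ratio $1-e^{-\gamma}$ for $\gamma$-weakly submodular functions, and Harshaw et al. [2019] showed that polynomially many queries cannot do better. The closest work to ours is Elenberg et al. [2017]. The algorithms we analyze are theirs, as is the device of hiding useful elements among dummies. We know of no earlier study of the tradeoff between ratio and confidence for this problem.

Several papers examine which properties of submodular functions survive the relaxation. Khanna et al. [2017] introduce a separate subadditivity ratio to analyze a distributed algorithm. Thiery and Ward [2022] show that $\gamma$ gives no constant bound on the corresponding ratio for removing elements. To study the greedy algorithm under a matroid constraint, Ward and Feldman [2026] build a weakly submodular function with one distinguished element from $\ln(1+i)$ and a summable sequence. Our hard function has the same general shape and a similar case analysis. What is new is its growth rate, which Corollary 6.1 shows to be the largest possible.

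## 3 Preliminaries

We write $S+x$ for $S\cup\{x\}$ and $f(B\mid A)$ for $f(A\cup B)-f(A)$. All set functions are nonnegative and monotone, and $OPT$ denotes a best set of size at most $k$.

**Definition 3.1 (Weak Submodularity [Das and Kempe, 2011; Elenberg et al., 2017]).** The function $f$ is $\gamma$-weakly submodular for the integer $k$ if
$$\sum_{x\in S\setminus L}f(x\mid L)\ge\gamma\, f(S\mid L)\qquad\text{whenever }|L|,\,|S\setminus L|\le k .$$

**Definition 3.2 (Ratio at a Confidence Level).** An algorithm has ratio $r$ at confidence $1-\delta$ if, on every such instance, its output $S$ satisfies $\Pr[f(S)\ge r f(OPT)]\ge1-\delta$. The probability is over a uniformly random order and the algorithm's coins.

An algorithm with memory $M$ holds at most $M$ elements between arrivals. It may evaluate $f$ on any set made of held elements and the arriving element, and it must output held elements. A discarded element cannot be recovered. We do not limit computation or other stored information.

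Throughout, $\gamma\in(0,1)$ is fixed and $\lambda=\ln(1/\gamma)$. The positive constants $c$ and $C$, and those hidden in asymptotic notation, depend only on $\gamma$. Our bounds use the functions
$$Q(y)=\frac{y^2+2y\ln y}{2\lambda}\quad(y>0),\qquad\qquad \psi(z)=\sqrt{\ln z}\;e^{-\sqrt{2\lambda\ln z}}\quad(z\ge2).$$
The function $\psi$ is bounded, and multiplying $z$ by a constant changes it by at most a constant factor. The next observation converts tail bounds into ratios.

**Observation 3.1.** *Fix a constant $a\in\mathbb R$. For large $z$, the largest solution of $Q(y)+ay=\ln z$ satisfies $e^{-y}=\Theta(\psi(z))$.*

**Complete proofs of all statements appear in the Appendix.**

## 4 Impossibility Result

We construct a function with an element $v$ that is worthless alone. Its marginal value grows as elements of a set $U$ are collected, while the value of $U$ itself stays bounded.

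Fix $n\ge1$. Let $d_1=1$ and $d_{i+1}=\lceil n\gamma^{-i}\rceil d_i$. Put $J_0=0$ and $J_i=d_1+\dots+d_i$. Define
$$\beta_1=\frac1\gamma,\qquad \beta_i=\frac{(1-\gamma)\gamma^{-i}}{d_i}\ \ (2\le i\le n),\qquad\beta_{n+1}=0,$$
$$\alpha_1=\frac{\gamma\beta_1}{1-\gamma},\qquad\alpha_i=\frac{\gamma\beta_{i+1}}{1-\gamma}\ \ (2\le i\le n).$$
Let $A$ and $B$ be the continuous functions on $[0,J_n]$ that vanish at $0$ and have slopes $\alpha_i$ and $\beta_i$, respectively, on $[J_{i-1},J_i]$. For a set $U$ of $J_n$ elements and an element $v\notin U$, let
$$f_n(S)=A(|S\cap U|)+\mathbf 1[v\in S]\cdot B(|S\cap U|).$$

**Lemma 4.1.** *The function $f_n$ is nonnegative, monotone and $\gamma$-weakly submodular for every integer. For every $K\ge2$ there is an $n$ such that $|U|+1\le K$ and $f_n(U)\le C\psi(K)\,f_n(U+v)$.*

Adding dummy elements that never affect $f_n$ preserves these properties. Until an element of $U$ arrives, $v$ looks like a dummy. It precedes all of $U$ with probability at least $1/K$, and an algorithm with small memory then usually discards it.

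**Theorem 4.2.** *Let $\delta\in(0,1/2]$, $k\ge1/\delta$ and $N\ge2k$. For every randomized one pass algorithm with memory at most $\delta N/2$, there is a $\gamma$-weakly submodular instance on which, under a random order,*
$$\Pr\big[f(S)\le C\psi(1/\delta)\,f(OPT)\big]>\delta .$$

The quantity $\psi(1/\delta)$ tends to zero faster than every inverse power of $\ln(1/\delta)$. This holds however close $\gamma$ is to $1$, although for submodular functions a constant ratio is possible with certainty.

## 5 Streaming Algorithms

We now show that the algorithms of Elenberg et al. [2017] match Theorem 4.2. Section 5.1 analyzes their basic routine for a given target value $\tau$. Section 5.2 transfers the result to STREAK.

### 5.1 Algorithm with access to $\tau$

> **Algorithm 1: THRESHOLD GREEDY$(f,k,\tau)$** [Elenberg et al., 2017]
>
> Start with $S=\varnothing$. Call an element $x$ *acceptable* for $S$ if $|S|<k$ and $f(x\mid S)\ge\tau/k$. Add each arriving element that is acceptable for the current $S$. Output $S$ when the stream ends.

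Let $\mathcal E$ be the event that the output has value less than $\tau$.

**Theorem 5.1.** *Let $\tau>0$ and $R\ge e$, and suppose that $f(OPT)\ge R\tau$. Then, for all $k$ and $N$,*
$$\Pr[\mathcal E]\le\exp\big(-Q(\ln R)+C\ln R\big).$$
*If $\gamma R>2$, then also $\Pr[\mathcal E]\le4/(\gamma R-2)$.*

*Proof (Sketch).* Scale $f$ so that $\tau=1$. Generate the order by giving each element $x$ an independent uniform arrival time $t_x\in[0,1]$. Let $S_t$ be the solution at time $t$, and let $\mathcal F_t$ be the $\sigma$-algebra generated by $(S_s)_{s\le t}$. It records only the accepted elements and their arrival times. Let $\mathcal E'\supseteq\mathcal E$ be the event $f(S_{1/2})<1$.

Call $v$ *heavy* at time $t$ if $f(S_t+v)\ge2$, and let $T_v$ be the first such time, or $\infty$ if there is none. A heavy element stays heavy, and its arrival ensures success. So the algorithm can fail only if every heavy element arrived before it became heavy.

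**Lemma 5.2.** $\displaystyle\Pr[\mathcal E\mid\mathcal F_{1/2}]\le\mathbf 1_{\mathcal E'}\prod_{v:\,T_v\le1/2}\min\{1/2,\;2T_v\}.$

The main step shows that marginal values grow slowly while the algorithm makes little progress. An element that is very valuable at time $1/2$ must therefore have become heavy very early. For $h\ge2$, let
$$T(h)=\max\{T_v: f(S_{1/2}+v)\ge h\},$$
with $T(h)=0$ if there is no such element.

**Proposition 5.3.** *For all sufficiently large $h$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E'}\,T(h)^2\big]\le\exp\big(-2Q(\ln h)+O(\ln h)\big).$$

Roughly, raising $f(S_t+v)$ from $\gamma^{-i}$ to $\gamma^{-i-1}$ requires the elapsed time to grow by a factor of $\gamma^{-i}\ln h$. These are the factors used in Section 4.

Finally, on $\mathcal E'$ and outside a negligible event, either one element reaches value $\Omega(R)$ or two elements reach value $\Omega(R/\ln^3R)$. Lemma 5.2 and Proposition 5.3 bound the failure probability in both cases. $\square$

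### 5.2 Algorithm without access to $\tau$

> **Algorithm 2: STREAK$(f,k,\varepsilon)$** [Elenberg et al., 2017]
>
> On each arrival, update the largest singleton value $m$ seen so far. Maintain one copy of Algorithm 1 for every integer power $\tau$ of $1-\varepsilon$ in $[(1-\varepsilon)m/(9k^2),\,mk]$, starting and dropping copies as this interval moves. Give the arriving element to every copy. At the end, output the best of the surviving copies' solutions and the best singleton.

Here $\varepsilon\in(0,1)$. STREAK stores $O(\varepsilon^{-1}k\log k)$ elements [Elenberg et al., 2017, Theorem 5.6].

**Theorem 5.4.** *For all $k$, $N$ and $\delta\in(0,1/2]$, STREAK has ratio $c(1-\varepsilon)\psi(1/\delta)$ at confidence $1-\delta$. Its expected ratio is at least $(1-\varepsilon)\gamma/20$.*

Theorems 4.2 and 5.4 together give the bound stated in the abstract.

## 6 Applications

### 6.1 One Misplaced Element

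Applying Theorem 5.1 to a suitable function gives an inequality that does not mention streams. Lemma 4.1 shows that it is tight up to the constant.

**Corollary 6.1.** *Let $f$ be $\gamma$-weakly submodular for $k\ge2$. For every set $U$ with $|U|<k$ and every element $v$,*
$$f(U)+f(\{v\})\ge c\,\psi(k)\,f(U+v).$$

Now let an adversary pick one element $v$, unknown to the algorithm. The other elements are shuffled uniformly, and the adversary inserts $v$ anywhere. The position may depend on the shuffle, but not on the algorithm's coins.

**Theorem 6.2.** *In this model, for $k\ge2$, an algorithm with memory $O(k\log k)$ has expected ratio $\Omega(\psi(k))$. Every algorithm with memory $o(N)$ has expected ratio $O(\psi(k))$ for large $N$.*

### 6.2 A Second Pass

If failures come from one lost element, then a chance to recover one element should make them much rarer. After running STREAK, read the elements again in any order. For each surviving solution with fewer than $k$ elements, find and add the element of largest marginal value. Output the best resulting set or the best singleton.

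**Theorem 6.3.** *For every $\delta\in(0,1/2]$, this algorithm has ratio $(1-\varepsilon)\gamma/(6+4\ln(1/\delta))$ at confidence $1-\delta$.*

## 7 Conclusions

We determined the tradeoff between ratio and confidence for weakly submodular maximization in one random order pass, and showed that STREAK achieves it. The same function $\psi$ gives the cost of one misplaced element and the largest effect that one element can have on the value of a set.

Two questions remain. Our constants depend on $\gamma$, so the bounds do not describe the transition to the submodular case when $\gamma\to1$ and $\delta\to0$ together. Also, Theorem 4.2 assumes $k\ge1/\delta$. The guarantee for STREAK holds for every $k$, but we have not determined the optimal ratio when $k$ is much smaller than $1/\delta$.

## A Appendix

### A.1 Proof of Observation 3.1

The equation reads $(y+\ln y)^2+O(y)=2\lambda\ln z$. Hence $y+\ln y=\sqrt{2\lambda\ln z}+O(1)$, and so $\ln y=\frac12\ln\ln z+O(1)$. Subtracting gives $y=-\ln\psi(z)+O(1)$. $\square$

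### A.2 Proof of Lemma 4.1

Since $d_{i+1}\ge d_i/\gamma$, the sequence $\beta_i$ is nonincreasing, and hence so is $\alpha_i$. Thus $A$ and $B$ are nonnegative, nondecreasing and concave. In particular, $f_n$ is nonnegative and monotone. Telescoping gives $B(J_i)=\gamma^{-i}$ for $1\le i\le n$.

Fix sets $L$ and $S$, and let $j=|L\cap U|$ and $J=|(L\cup S)\cap U|$. If $v\notin S\setminus L$, concavity of $A$ or of $A+B$ shows that the marginals sum to at least $f_n(S\mid L)$. If $v\in S\setminus L$ and $J=j$, both quantities equal $B(j)$.

It remains to treat $v\in S\setminus L$ with $J>j$. Choose $i$ with $J_{i-1}\le j<J_i$. The marginals sum to $B(j)+(J-j)\alpha_i$, while $f_n(S\mid L)\le B(J)+(J-j)\alpha_i$. It therefore suffices to show that
$$\gamma B(J)\le B(j)+(1-\gamma)(J-j)\alpha_i .$$
If $i=1$, then $j=0$ and $\gamma B(J)\le\gamma\beta_1J=(1-\gamma)\alpha_1J$. If $i\ge2$, monotonicity and concavity give $B(J)\le B(J_i)+\beta_{i+1}(J-j)$. The claim follows because $\gamma B(J_i)=B(J_{i-1})\le B(j)$ and $\gamma\beta_{i+1}=(1-\gamma)\alpha_i$.

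For the second statement, note that $f_n(U+v)\ge\gamma^{-n}$ and
$$f_n(U)=\frac1{1-\gamma}+\sum_{i=2}^{n-1}\frac{\gamma^{-i}d_i}{d_{i+1}}\le\frac2{1-\gamma}.$$
Also $|U|+1\le2nd_n\le(2n)^n\gamma^{-n^2/2}$. The logarithm of this bound is $Q(\lambda n)+a\lambda n$, where $a=\ln(2/\lambda)/\lambda$. For large $K$, take the largest $n$ for which the bound is at most $K$. Observation 3.1 gives $\gamma^n=O(\psi(K))$. For bounded $K$, take $n=1$ and enlarge $C$. $\square$

### A.3 Proof of Theorem 4.2

For $\delta>1/6$ the statement is trivial when $C$ is large. Otherwise, apply Lemma 4.1 with $K=1/(3\delta)$. Fix $U\subseteq\mathcal N$, choose $v$ uniformly from $\mathcal N\setminus U$, and make the remaining elements dummies. The set $U+v$ is feasible and optimal.

Condition on the order and on the algorithm's coins. Every query made before the first arrival from $U$ returns $0$. So the set held just before that arrival does not depend on the choice of $v$, and it contains $v$ with probability at most $M/(N-|U|)\le\delta$.

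Unconditionally, $v$ precedes all of $U$ with probability $1/(|U|+1)\ge3\delta$. Thus $v$ is lost with probability at least $2\delta$. In that case the output has value at most $f_n(U)=O(\psi(1/\delta))f_n(OPT)$. By averaging, some fixed choice of $v$ gives probability at least $2\delta$ as well. $\square$

### A.4 Proof of Lemma 5.2

Sections A.4 to A.6 use $\tau=1$ and the notation of Section 5.1. Every accepted element contributes at least $1/k$, so $f(S_t)<1$ implies $|S_t|<k$. In that case an element is acceptable exactly when its marginal is at least $1/k$.

We begin with two lemmas about the process $S_t$. Let $V_x(t)$ be the set of times $s\le t$ at which $x$ is not acceptable for $S_s$.

**Lemma A.1.** *Fix $t<1$. Conditioned on $\mathcal F_t$, the times $t_x$ for $x\notin S_t$ are independent, and $t_x$ is uniform on $V_x(t)\cup(t,1]$.*

*Proof.* Fix a possible path $(S_s)_{s\le t}$, and with it the arrival times of its accepted elements. By induction over the arrivals, the algorithm follows this path if and only if every other element arrives either after $t$ or at a time when it is not acceptable along the path. This condition restricts each remaining $t_x$ separately to $V_x(t)\cup(t,1]$. Independent uniform variables conditioned on a product set remain independent and uniform. $\square$

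**Lemma A.2.** *For each element $x$, let $c_x(t)\in[0,1]$ be an $(\mathcal F_t)$-predictable process. Define*
$$D=\sum_{x\in S_{1/2}}c_x(t_x),\qquad\Lambda=\int_0^{1/2}\sum_{x\text{ acceptable for }S_t}c_x(t)\,dt .$$
*Then $\mathbb E[\Lambda]\le\mathbb E[D]$ and $\mathbb E[e^{\Lambda/2-D}]\le1$.*

*Proof.* By Lemma A.1, with respect to $(\mathcal F_t)$ an acceptable element $x$ is added at time $t\le1/2$ with intensity
$$r_x(t)=\frac1{1-t+|V_x(t)|}\in[1,2],$$
where $|V_x(t)|$ denotes Lebesgue measure. Hence $\mathbb E[D]=\mathbb E\int_0^{1/2}\sum_xr_xc_x\,dt\ge\mathbb E[\Lambda]$, with the sum taken over acceptable elements.

Let $D_t$ and $\Lambda_t$ be the same quantities accumulated up to time $t$. The bounded process $e^{\Lambda_t/2-D_t}$ has drift
$$e^{\Lambda_t/2-D_t}\sum_{x\text{ acceptable}}\big(c_x/2-r_x(1-e^{-c_x})\big).$$
This is nonpositive because $1-e^{-z}\ge z/2$ on $[0,1]$. So the process is a supermartingale starting at $1$. $\square$

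*Proof of Lemma 5.2.* Suppose that $\mathcal E'$ holds and $T_v\le1/2$. Then $v\notin S_{1/2}$, and $v$ is acceptable throughout $[T_v,1/2]$. Thus $|V_v(1/2)|\le T_v$. If $v$ arrives after time $1/2$, then either the solution already has value at least $1$, or $v$ is accepted and the value becomes at least $2$.

So $\mathcal E$ requires $t_v\le1/2$ for every such $v$. By Lemma A.1, these events are independent given $\mathcal F_{1/2}$. Each has probability at most $T_v/(T_v+1/2)\le\min\{1/2,2T_v\}$. $\square$

### A.5 Proof of Proposition 5.3

Let $y=\ln h$ be sufficiently large in terms of $\gamma$, and put
$$n=\Big\lfloor\frac{y-4\ln y}{\lambda}\Big\rfloor,\qquad W=\lceil2y\rceil .$$
Then $n$ and $W$ are both $\Theta(y)$, and $\gamma^nh\ge y^4$.

We measure time backwards on a logarithmic scale. Let $s(u)=e^{-u}/2$ for $u\ge0$, and $s(u)=1/2$ for $u<0$. For $b=0,\dots,n-1$, *block $b$* consists of the values $u\in[bW,(b+1)W)$, or equivalently of the corresponding times $s(u)$. Define
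$$G_b=f\big(S_{s((b-1)W)}\big)-f\big(S_{s((b+1)W)}\big),\qquad g_b=\frac{1+\lfloor nG_b\rfloor}{n}.$$
Thus $g_b$ is a rounded upper bound on the algorithm's gain during blocks $b-1$ and $b$. On $\mathcal E'$ we have $G_b<1$ and $\sum_bG_b\le2$. Hence $g_b\in\{1/n,2/n,\dots,1\}$ and $\sum_bg_b\le3$.

Let $\rho_g(s)$ be the sum of $f(x\mid S_s)$ over the elements $x$ that are acceptable for $S_s$ and satisfy $f(x\mid S_s)\le g$. Put
$$Z_b=\frac1{g_b}\int_{s((b+1)W)}^{s(bW)}\rho_{g_b}(s)\,ds,\qquad Z=\sum_{b=0}^{n-1}Z_b .$$
Finally, let $w(u)=s(u)\rho_{g_b}(s(u))$ for $u$ in block $b$, and $w(u)=0$ for $u<0$. By a change of variables, the integral of $w$ over block $b$ is $g_bZ_b$.

The first lemma says that, on $\mathcal E'$, the marginal value available to the algorithm is rarely much larger than its gain.

**Lemma A.3.** $\mathbb E[\mathbf 1_{\mathcal E'}e^{Z/2}]\le(8e)^n$.

*Proof.* On $\mathcal E'$, the numbers $ng_b-1$ are $n$ nonnegative integers with sum at most $2n$. So the vector $(g_b)$ takes at most $\binom{3n}{n}\le8^n$ values. Fix one such value $(\bar g_b)$. Apply Lemma A.2 with
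$$c_x(t)=\frac{f(x\mid S_{t-})}{\bar g_b}\,\mathbf 1\big[f(x\mid S_{t-})\le\bar g_b\big]$$
at times $t$ in block $b$, and $c_x(t)=0$ at all other times. On the event $\mathcal E'\cap\{(g_b)=(\bar g_b)\}$ we have $\Lambda=Z$ and $D\le\sum_bG_b/g_b\le n$. This event therefore contributes at most $e^n$ to the expectation. Summing over $(\bar g_b)$ proves the lemma. $\square$

Next we control the value that actually arrives. For $0<s\le t\le1/2$ and $g\le1$, let $X_g(s,t)$ be the part of the sum $\rho_g(s)$ contributed by elements with $t_x\in(s,t]$. Given $\mathcal F_s$, Lemma A.1 shows that the elements of this sum arrive in $(s,t]$ independently, each with probability at most $(t-s)/(1-s)\le t$. Since $e^z-1\le2z$ on $[0,1]$, we get $\mathbb E[e^{X_g(s,t)}\mid\mathcal F_s]\le e^{2t\rho_g(s)}$. So for fixed $g$, $s$ and $t$, the inequality
$$X_g(s,t)\le2t\rho_g(s)+y^3\tag{1}$$
fails with probability at most $e^{-y^3}$.

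Call an offset $\omega\in[0,W)$ *good* if (1) holds for every $g\in\{1/n,\dots,1\}$ and every pair $s=s(j+\omega)$, $t=s(j'+\omega)$ with integers $-W\le j'<j\le nW$. These are $O(y^5)$ conditions.

Let $\mathcal G$ be the event that $\mathcal E'$ holds, $Z\le y^3$, and the good offsets have measure greater than $W/2$. Lemma A.3, Fubini's theorem and Markov's inequality give
$$\Pr[\mathcal E'\setminus\mathcal G]\le(8e)^ne^{-y^3/2}+O(y^5)e^{-y^3}\le e^{-y^3/3}.\tag{2}$$

The next two lemmas are deterministic. For an element $v$, write $\varphi_v(u)=f(S_{s(u)}+v)$.

**Lemma A.4.** *Suppose that $\mathcal E'$ holds and $\omega$ is good. Let $j\ge-W$ and $1\le\ell\le W$ be integers, and let $u'=j+\omega$ and $u=u'+\ell$. If $u<nW$, then for every $v$,*
$$\gamma\varphi_v(u')\le\varphi_v(u)+2e^{\ell}w(u)+y^3+1 .$$

*Proof.* If $u<0$, then $\varphi_v(u')=\varphi_v(u)$ and the claim is immediate. Otherwise, let $u$ lie in block $b$, and put $s=s(u)$ and $t=s(u')$. Then $t\le e^\ell s$ and $t\le s((b-1)W)$.

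Since $|S_t|<k$, weak submodularity applies to the pair $S_s$ and $S_t+v$. After dropping the nonpositive term $-(1-\gamma)f(S_s)$ on the right, it gives
$$\gamma\varphi_v(u')\le\varphi_v(u)+\sum_{x\in S_t\setminus S_s}f(x\mid S_s).$$
By monotonicity, each term of the sum is at most $f(S_t)-f(S_s)\le G_b\le g_b$. The elements that are acceptable for $S_s$ therefore contribute at most $X_{g_b}(s,t)$, and by (1) this is at most $2e^\ell w(u)+y^3$. The other elements number fewer than $k$ and contribute less than $1/k$ each. $\square$

**Lemma A.5.** *On $\mathcal G$ we have $T(h)\le\exp(-Q(y)+Z/4+O(y))$.*

*Proof.* We chain $n$ applications of Lemma A.4, taking shorter steps where $w$ is large.

*Choosing the steps.* Set $g_b=Z_b=0$ for $b\notin\{0,\dots,n-1\}$. For $-1\le b\le n-2$, define
$$p_b=g_b+g_{b+1}+g_{b+2},\qquad q_b=1+Z_b+Z_{b+1}+Z_{b+2}.$$
On $\mathcal G$ these satisfy
$$\frac1n\le p_bq_b\le3(1+y^3),\qquad\sum_bp_b\le9,\qquad\sum_bq_b\le n+3Z .\tag{3}$$
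Let $\kappa=\gamma W/(8n)=\Theta(1)$ and $u_0=-W$. For $i=0,\dots,n-1$, define in turn
$$b_i=\lfloor u_i/W\rfloor,\qquad I_i=p_{b_i}q_{b_i},\qquad\ell_i=\Big\lfloor\ln\frac{\kappa\gamma^ih}{I_i}\Big\rfloor,\qquad u_{i+1}=u_i+\ell_i .$$
For large $y$, (3) and $\gamma^nh\ge y^4$ imply $e\gamma^{-(n-i)}\le\kappa\gamma^ih/I_i\le\kappa nh$. Hence
$$0<\lambda(n-i)\le\ell_i\le W.\tag{4}$$
By induction, $-W\le u_i\le(i-1)W$. So every $b_i$ lies in $\{-1,\dots,n-2\}$, and the recursion is well defined.

*Following the chain.* Let $v$ satisfy $f(S_{1/2}+v)\ge h$. For every offset $\omega$ we have $u_0+\omega<0$, and so $\varphi_v(u_0+\omega)\ge h$. For a good offset, iterating Lemma A.4 gives
$$\varphi_v(u_n+\omega)\ge\gamma^nh-\frac{y^3+1}{1-\gamma}-\Delta(\omega),\qquad\text{where}\quad\Delta(\omega)=2\sum_{i=0}^{n-1}\gamma^{n-1-i}e^{\ell_i}w(u_{i+1}+\omega).$$
The interval $[u_{i+1},u_{i+1}+W)$ lies inside $[b_iW,(b_i+3)W)$, so the integral of $w$ over it is at most $I_i$. Therefore
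$$\frac1W\int_0^W\Delta(\omega)\,d\omega\le\frac{2n\kappa\gamma^{n-1}h}{W}=\frac{\gamma^nh}4 .$$
The offsets with $\Delta(\omega)>\gamma^nh/2$ thus have measure at most $W/2$, so some good offset has $\Delta(\omega)\le\gamma^nh/2$. For this offset,
$$\varphi_v(u_n+\omega)\ge\frac{y^4}2-\frac{y^3+1}{1-\gamma}\ge2 .$$
Hence $T_v\le s(u_n+\omega)\le e^{-u_n}$. This holds for every such $v$, so $T(h)\le e^{-u_n}$.

*The length of the chain.* For each $b$, the steps with $b_i=b$ have total length at most $2W$. By (3),
$$\sum_i\ell_ip_{b_i}\le18W,\qquad\sum_i\ell_iq_{b_i}\le2W(n+3Z).$$
By (4), $\prod_i\ell_i\ge\lambda^nn!\ge(\lambda n/e)^n$. The inequality of arithmetic and geometric means now gives
$$\prod_ip_{b_i}\le\Big(\frac{18eW}{\lambda n^2}\Big)^n,\qquad\prod_iq_{b_i}\le\Big(\frac{2eW}{\lambda n}\Big)^n\Big(1+\frac{3Z}n\Big)^n .$$
Since $W=O(n)$ and $1+3z\le12e^{z/4}$ for $z\ge0$, it follows that
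$$\sum_i\ln I_i\le-n\ln n+Z/4+O(n).$$
Summing the definition of $\ell_i$, we obtain
$$u_n\ge ny-\frac{\lambda n^2}2+n\ln n-\frac Z4-O(y).$$
Here
$$ny-\frac{\lambda n^2}2=\frac{y^2-(y-\lambda n)^2}{2\lambda}=\frac{y^2}{2\lambda}-O(\ln^2y),\qquad n\ln n=\frac{y\ln y}\lambda+O(y).$$
Thus $u_n\ge Q(y)-Z/4-O(y)$. $\square$

*Proof of Proposition 5.3.* We always have $T(h)\le1/2$. By (2) and Lemmas A.5 and A.3,
$$\mathbb E[\mathbf 1_{\mathcal E'}T(h)^2]\le e^{-y^3/3}+e^{-2Q(y)+O(y)}\,\mathbb E[\mathbf 1_{\mathcal E'}e^{Z/2}]\le e^{-2Q(y)+O(y)}.\qquad\square$$

### A.6 Proof of Theorem 5.1

Suppose that $f(S_t)<1$. The marginals of the elements of $OPT$ sum to at least $\gamma(R-1)$, and those that are not acceptable contribute at most $1$. Hence
$$\sum_{x\text{ acceptable for }S_t}f(x\mid S_t)\ge\gamma R-2.\tag{5}$$
Let $\mu(t)$ be the sum of $\min\{1,f(x\mid S_t)\}$ over the acceptable elements. Apply Lemma A.2 with $c_x(t)=\min\{1,f(x\mid S_{t-})\}$. On $\mathcal E'$ we have $D\le1$, so for every $z\ge0$,
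$$\Pr\Big[\mathcal E'\text{ and }\int_0^{1/2}\mu(t)\,dt\ge\frac z2\Big]\le e^{1-z/4}.\tag{6}$$

*The first bound.* Let $y=\ln R$. We may assume that $y$ is large, since enlarging $C$ covers any bounded range. Let $\mathcal H\in\mathcal F_{1/2}$ be the event that $\mathcal E'$ holds and $\mu(t)\le y^3$ for some $t\le1/2$. By (6), $\Pr[\mathcal E'\setminus\mathcal H]\le e^{1-y^3/4}$.

On $\mathcal H$, consider such a time $t$. At most $y^3$ elements have marginal at least $1$. By (5), their marginals sum to at least $\gamma R-2-y^3\ge2\gamma R/3$. Put
$$h_1=\frac{\gamma R}3,\qquad h_2=\frac{\gamma R}{3y^3}.$$
If the largest of these marginals is below $h_1$, then the others sum to at least $h_1$, and so the two largest are both at least $h_2$. Since $f(S_{1/2}+v)\ge f(v\mid S_t)$, Lemma 5.2 shows that on $\mathcal H$,
$$\Pr[\mathcal E\mid\mathcal F_{1/2}]\le2T(h_1)+4T(h_2)^2 .$$
We take expectations and apply Proposition 5.3, using the Cauchy–Schwarz inequality for the first term:
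$$\Pr[\mathcal E]\le e^{1-y^3/4}+e^{-Q(\ln h_1)+O(y)}+e^{-2Q(\ln h_2)+O(y)}.$$
Finally, $Q(\ln h_1)=Q(y)-O(y)$, and $2Q(\ln h_2)=2Q(y)-O(y\ln y)\ge Q(y)$. This proves the first bound.

*The second bound.* Let $\sigma$ be the earliest of $1/2$, the first time at which $f(S_t)\ge1$, and the first time at which some element is heavy. Before $\sigma$, every marginal is less than $2$. Apply Lemma A.2 with $c_x(t)=\frac12f(x\mid S_{t-})\mathbf 1[0<t\le\sigma]$.

An element accepted by time $\sigma$ was not heavy just before its arrival, so $D\le1$. By (5), $\Lambda\ge(\gamma R-2)\sigma/2$. Hence $\mathbb E[\sigma]\le2/(\gamma R-2)$. On $\mathcal E'$, either $\sigma=1/2$ or $\sigma=T_v$ for some $v$. In both cases Lemma 5.2 gives $\Pr[\mathcal E\mid\mathcal F_{1/2}]\le2\sigma$, and the bound follows. $\square$

### A.7 Proof of Theorem 5.4

We may assume that $f(OPT)>0$. The following reduction uses the argument of Elenberg et al. [2017].

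**Lemma A.6.** *Let $R\ge1/\gamma$, and let $\tau$ be the power of $1-\varepsilon$ in $\big((1-\varepsilon)f(OPT)/R,\ f(OPT)/R\big]$. Either some singleton has value at least $\tau$, or on every order STREAK ends with a copy whose solution equals that of Algorithm 1 run on the whole stream with parameter $\tau$.*

*Proof.* Let $m^*$ be the largest singleton value, and suppose that $m^*<\tau$. Weak submodularity at $\varnothing$ gives $km^*\ge\gamma f(OPT)\ge\tau$. So the copy for $\tau$ is started at the first arrival for which $km\ge\tau$. It is never dropped, because $m$ is nondecreasing and stays below $\tau$. Every earlier element $x$ has $f(x\mid\varnothing)\le f(\{x\})<\tau/k$, so Algorithm 1 would have rejected all of them. $\square$

It follows that STREAK returns a value below $(1-\varepsilon)f(OPT)/R$ only if $\mathcal E$ occurs for this $\tau$, and Theorem 5.1 applies because $f(OPT)\ge R\tau$.

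By Observation 3.1, there is an $R=O(1/\psi(1/\delta))$ with $R\ge\max\{e,1/\gamma\}$ and $Q(\ln R)-C\ln R\ge\ln(1/\delta)$. The first bound of Theorem 5.1 then gives the claimed ratio at confidence $1-\delta$. For $R=10/\gamma$, the second bound gives $\Pr[\mathcal E]\le1/2$. So the expected ratio is at least $(1-\varepsilon)\gamma/20$. $\square$

### A.8 Proof of Corollary 6.1

Since $\psi$ is bounded, we may assume that $U\ne\varnothing$ and $v\notin U$. Let $z=f(\{v\})/(1-\gamma)$. On the ground set $U+v$, define the monotone function
$$f'(S)=\begin{cases}f(S)+z&\text{if }S\cap U\ne\varnothing,\\0&\text{otherwise.}\end{cases}$$

We check that $f'$ is $\gamma$-weakly submodular. If $L$ meets $U$, the marginals of $f'$ and $f$ agree. If $L\cup S$ misses $U$, both sides of the required inequality vanish. In the remaining case, $L\subseteq\{v\}$ and $S$ meets $U$. Replacing $f$ by $f'$ then raises $f(S\mid L)$, and the marginal of each element of $S\cap U$, by $z+f(L)$. It lowers the marginal of $v$ by at most $(1-\gamma)z$. So the sum of the marginals rises by at least $\gamma(z+f(L))$, and the inequality is preserved.

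Run Algorithm 1 on $f'$ with any $\tau>f'(U)$. With probability at least $1/k$, the element $v$ arrives first and is rejected, and then $\mathcal E$ occurs. Let $R=f'(U+v)/\tau$. By Theorem 5.1, either $R<e$ or $Q(\ln R)-C\ln R\le\ln k$. In both cases Observation 3.1 gives $R=O(1/\psi(k))$. Letting $\tau$ decrease to $f'(U)$, we obtain
$$f(U+v)\le f'(U+v)\le O(1/\psi(k))\cdot\Big(f(U)+\frac{f(\{v\})}{1-\gamma}\Big).\qquad\square$$

### A.9 Proof of Theorem 6.2

*The algorithm.* Give each element to STREAK, with $\varepsilon=1/2$, independently with probability $1/2$. Output the better of its solution and the best singleton of the whole stream.

Let $P=OPT\setminus\{v\}$ and $r=|P|$. If $r=0$, the best singleton is optimal. Otherwise we use Lemma A.2 of Elenberg et al. [2017], applied to $f$ restricted to $P$. It states that a uniformly random $i$-element subset of $P$ has expected value at least $(1-(1-\gamma/r)^i)f(P)$. The sample contains at least half of $P$ with probability at least $1/2$. So the sampled part of $P$ has expected value at least $\frac12(1-e^{-\gamma/2})f(P)$.

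Independently, $v$ is withheld with probability $1/2$. STREAK then sees the sample in uniformly random order, and Theorem 5.4 gives expected value $\Omega(f(P))$. The output is also always worth at least $f(\{v\})$. If $v\notin OPT$, the ratio is constant. If $v\in OPT$, Corollary 6.1 shows that it is $\Omega(\psi(k))$.

*The impossibility.* Use Lemma 4.1 with $K=k$, add dummies, and choose $v$ uniformly from $\mathcal N\setminus U$. For memory $1\le M=o(N)$, let $N'=\lceil\sqrt{MN}\rceil$, and insert $v$ at a uniformly random one of the first $N'$ positions.

As $N\to\infty$, these positions contain no element of $U$ with probability $1-o(1)$. Condition on such an order and on the algorithm's coins. Then $v$ is uniform among the first $N'$ elements, and all queries during this prefix return $0$. So $v$ survives the prefix with probability at most $M/N'=o(1)$. The expected ratio is at most $C\psi(k)+o(1)$, and by averaging this holds for some fixed element and position. $\square$

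### A.10 Proof of Theorem 6.3

Assume that $f(OPT)>0$, and let $R=(6+4\ln(1/\delta))/\gamma$. Take $\tau$ from Lemma A.6 and scale it to $1$. Suppose that the output has value less than $1$. Then the copy for $\tau$ survives, and its final solution $S_1$ satisfies $f(S_1+x)<1$ for every element $x$.

By monotonicity, all marginals were less than $1$ throughout the first pass. So (5) gives $\mu(t)\ge\gamma R-2$ for every $t\le1/2$. By (6), this has probability at most $e^{1-(\gamma R-2)/4}=\delta$. Otherwise the output has value at least $\tau>(1-\varepsilon)f(OPT)/R$. $\square$
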